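# Linear regression with independent errors and a missing covariate: moving the curse of dimensionality to the incomplete cases

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear regression with one covariate missing at random, when neither the selection probabilities nor the law of the missing covariate is modeled. We assume that the errors are independent of the covariates and have an unknown smooth density, that tails are exponential, that the coefficient of the missing covariate is bounded away from zero, and that the selection probabilities are within a constant factor of their possibly vanishing average. The conditional mean of the score is then determined by the law of the always observed variables, up to the coefficients and one function of one variable. This leads to a least squares estimator whose weights solve a linear program. Suppose that $m$ complete cases are expected, and that the density of the response given the observed covariates is estimated with $L^2$ error $r$, which requires no complete case. Our estimator has error $O_p(m^{-1/2}+r^{1-\eta})$, for any preassigned $\eta>0$ and in any dimension. This rate is optimal up to $\eta$. Uniform consistency is impossible if either the independence of the errors or the lower bound on the coefficient is dropped. Under Hölder smoothness $s\le1$ in dimension $d>4s$, the exponent $a$ for which $m^a$ cases in all permit root-$m$ estimation has its threshold between $d/(2s)$ and $d/(2s)+6/5$.

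**Keywords** Calibration · Characteristic function · Curse of dimensionality · Double robustness · Minimax rate · Missing at random

## 1 Introduction

Large cohorts often record a response $Y$ and many covariates $Z$ for every subject, while a costly covariate $X$ is measured on a small and selected minority. We study the model

$$Y=\beta_1X+\beta_Z^\top B(Z)+\varepsilon=W^\top\beta+\varepsilon,\qquad W=(X,B(Z)^\top)^\top. \tag{1}$$

Here $B(Z)$ is a known vector of fixed length whose first entry is 1. The usual choice is $B(Z)=(1,Z^\top)^\top$, but $Z$ may take values in any measurable space. We observe $n$ independent copies of $(R,RX,Y,Z)$, where $R$ indicates that $X$ was measured. The covariate is missing at random (MAR), so that $\Pr(R=1\mid X,Y,Z)=\pi(Y,Z)$. Put $\bar\pi=\Pr(R=1)$, and let $m=n\bar\pi$ be the expected number of complete cases.

Weighting methods need an estimate of $\pi$, and imputation methods need an estimate of the law of $X$ given $(Y,Z)$. Doubly robust methods combine the two (Robins et al. 1994). Both objects are functions of many variables, and both are ordinarily learned with effective sample size $m$.

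Sun and Wang (2019) sought an estimator that uses no selection model and smooths in only one dimension. Their idea was that the regression itself supplies the reduction: they impute $X$ from the partial residual $Y-\beta_Z^\top B(Z)$. This is justified when $(X,\varepsilon)$ is independent of $Z$, but not in general. It raises the question whether the regression supplies a one-dimensional reduction when $X$ depends on $Z$ in an arbitrary way.

We show that it does if the errors are independent of the covariates and $\beta_1\neq0$. Given the conditional density $p(y|z)$ of $Y$ and the coefficients, the only unknown left in the imputation problem is the error distribution. Moreover, $p$ can be learned from all $n$ subjects without looking at $X$.

Our upper bounds assume a smooth error density, exponential tails, a nonsingular design, $\pi$ within a constant factor of $\bar\pi$, and $n$ at most polynomial in $m$. With $|\beta_1|$ bounded away from zero, the results are as follows.

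1. Any pilot estimate of $p$ with $L^2$ error $r$ yields an estimator of $\beta$ with error $O_p(m^{-1/2}+r^{1-\eta})$ (Theorem 1). No smoothness of $\pi$ or of the law of $X$ given $Z$ is assumed.
2. Suppose that the regressors are bounded, that the pilot for $p$ has uniform error $r$, and that a pilot for $\pi$ has uniform relative error $\kappa$. The second term then becomes $\kappa r^{1-\eta}$ (Theorem 2). This is a double robustness in which neither pilot involves the missing covariate.
3. Both rates are optimal up to $\eta$. Without independent errors, or without a lower bound on $|\beta_1|$, even exact knowledge of $p$ does not give uniform consistency (Theorem 3).
4. If $p$ is Hölder of order $s\le1$ in $z\in[0,1]^d$ and $n=m^a$, root-$m$ estimation is possible for $a>d/(2s)+6/5$. When $d>4s$ it is impossible for $a<d/(2s)$ (Theorem 4).

Thus the curse of dimensionality remains, but it can be borne entirely by the number of incomplete cases. We know of no earlier root-$m$ result for this problem in which $\pi$ is unknown and rough and the smoothness of the covariate law is arbitrarily low relative to the dimension.

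Section 2 reviews earlier work, and Sect. 3 defines the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 treats the Hölder example, and Sect. 7 lists what remains open. The proofs are in the Appendix.

## 2 Brief review of existing methods

Write $\mathbb P_n$ for the sample average, $T=W\varepsilon$ for the score, $\psi=E(T\mid Y,Z)$ and $D=E(WW^\top)$.

### 2.1 Weighted estimators

The augmented inverse-probability weighted (AIPW) estimator of Robins et al. (1994), computed with the true $\pi$ and $\psi$, has leading term

$$D^{-1}\mathbb P_n\left\{\frac R\pi T+\left(1-\frac R\pi\right)\psi\right\}. \tag{2}$$

Wang and Wang (2001) reach the same limit with multivariate kernel smoothers. For a missing response, Zhang et al. (2023) allow $\bar\pi\to0$ under a condition on the product of the two nuisance errors.

Weights can also be chosen to reproduce the sample means of given functions (Deville and Särndal 1992; Zubizarreta 2015). Hirshberg and Wager (2021) show that such weights need essentially no regularity of $\pi$ when the regression function belongs to a known Donsker class. We use this principle. Our task is to find a small class for $\psi$ when none has been assumed.

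### 2.2 Mean-score and likelihood estimators

The mean-score method (Reilly and Pepe 1995) substitutes an estimate of $\psi$ for each missing score. Sun and Wang (2019) compute that estimate by smoothing on the partial residual. This restricts the covariate law. For example, if the variables are jointly normal and $E(X|Z)=\alpha^\top Z$, then $E(X|Y,Z)$ is a linear function of the partial residual plus a positive multiple of $\alpha^\top Z$.

Tao et al. (2017) combine a parametric response model with a spline sieve for the law of $X$ given $Z$. Their theory requires smoothness that grows with the dimension. Risebrow and Berrett (2026) study the gain from additional unlabeled covariate vectors. Choudhury et al. (2026) avoid a covariate model in logistic regression when entries are missing completely at random with known probabilities.

### 2.3 Known limits

If the selection probability and the regression function are both unknown and unrestricted, the mean of a missing response has no uniformly consistent estimator (Robins and Ritov 1997). Root-$n$ estimation requires smoothness proportional to the dimension (Robins et al. 2009). Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) measure difficulty through the accuracy of given pilot estimates. Our lower bounds use their formulation and the random-sign mixtures common to this literature.

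## 3 Proposed methodology

### 3.1 What the incomplete cases say about the missing covariate

Let $e_j(y,z)=E(\varepsilon^j\mid Y=y,Z=z)$. Solving (1) for $X$ gives

$$\psi=\begin{pmatrix}\beta_1^{-1}\left[\{Y-\beta_Z^\top B(Z)\}e_1-e_2\right]\\ B(Z)\,e_1\end{pmatrix}. \tag{3}$$

Put $S=W^\top\beta$, $F(\omega)=E(e^{\mathrm i\omega\varepsilon})$ and $H_z(\omega)=E(e^{\mathrm i\omega S}\mid Z=z)$. By independence, $p(\cdot|z)$ has Fourier transform $\varphi_z=FH_z$. In the same way, wherever $F(\omega)\ne0$,

$$\int e^{\mathrm i\omega y}e_j(y,z)p(y|z)\,\mathrm dy=\mathrm i^{-j}F^{(j)}(\omega)H_z(\omega)=\frac{F^{(j)}(\omega)}{\mathrm i^{j}F(\omega)}\,\varphi_z(\omega). \tag{4}$$

The ratio on the right does not depend on $z$. Hence $e_j$ is a superposition of the functions $\varphi_z(\omega)e^{-\mathrm i\omega y}/p(y|z)$. These are determined by $p$ and indexed by a single real number $\omega$. If $X$ is independent of $Z$, each of them is a function of the partial residual, and we recover the reduction of Sun and Wang (2019).

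For a known error law, (4) is a classical empirical Bayes identity. The normal case is Tweedie's formula (Robbins 1956; Efron 2011), and Raphan and Simoncelli (2011) treat general additive noise. Satten and Kupper (1993) give a related identity for logistic regression. Here the error law is unknown, and we use only the linear span that (4) describes.

Three difficulties remain. The ratio in (4) is unbounded near the zeros of $F$. The density $p$ is small in the tails. Finally, the resulting functions can be nearly collinear and very unevenly distributed over the sample.

### 3.2 Features and the proposed estimator

Let $\hat p(y|z)$ be any pilot estimate obtained independently of the sample, for instance from another half of the data. We treat it as fixed and write

$$r_2^2=E\int\{\hat p(y|Z)-p(y|Z)\}^2\,\mathrm dy,\qquad r_\infty=\sup_{y,z}|\hat p(y|z)-p(y|z)|.$$

Let $L$ be the constant in the regularity conditions of Appendix A.1. Let a fixed positive function $\hat\pi$ and a number $\kappa$ satisfy

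$$|\log(\hat\pi/\pi)|\le\kappa,\qquad m^{-1/2+c_0}\le\kappa\le L, \tag{5}$$

for some fixed $c_0>0$. This does not require a selection model. By condition (iii), any *constant* $\hat\pi$ within a factor of two of $\bar\pi$ satisfies (5) with $\kappa=\log(2L)$.

Fix $\eta\in(0,1/5)$, and put $K=\lceil2+20/\eta\rceil$ and $\delta_0=(\kappa^2m)^{-5/8}$. In $\delta_0$, any value within a factor of two of $m$ may be used. A *scale* is a number $\delta\in\{2^{-1},2^{-2},\dots\}$ with $\delta\ge\delta_0$. For each scale let

$$\tau=\delta^{\eta/10},\qquad\Omega=\delta^{-2/5},\qquad I=[-A/2,A/2],$$

where $A\asymp1/\tau$ is the period of $y\mapsto e^{\mathrm i\tau y}$. Define $\hat a_k(z)=\int_Ie^{\mathrm ik\tau y}\hat p(y|z)\,\mathrm dy$. The features of this scale are the real and imaginary parts of

$$q(y,z)\,\frac{\hat a_{k+l}(z)\,e^{-\mathrm ik\tau y}}{\max\{\hat p(y|z),\delta\}}\,1\{y\in I,\ \|B(z)\|\le A\},\qquad |k|\tau\le\Omega,\quad1\le l\le2K, \tag{6}$$

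where $q$ is either $y$ or an entry of $B(z)$. Collect the features of all scales in a vector $\phi$. Its length is $J=O(\delta_0^{-2/5-\eta/10})$, which is about $m^{1/4}$ when $\kappa$ is constant. Pooling the scales makes it unnecessary to know the error of $\hat p$.

Set $w^-=e^{-2\kappa}/\hat\pi$ and $w^+=e^{2\kappa}/\hat\pi$. Choose $w_i\in[0,w_i^+]$ and $t_i\in[0,1]$ to solve

$$\text{minimize}\quad\mathbb P_n\{1-t+R(w^--w)_+\}\qquad\text{subject to}\quad\mathbb P_n\{(Rw-t)\phi\}=0. \tag{7}$$

This is a linear program, and $w=t=0$ is feasible. The weighted complete cases must reproduce the feature totals of the whole sample exactly, after as little trimming as possible. Ties are broken by a fixed rule, so the solution depends only on the $(R_i,Y_i,Z_i)$. With $\hat w_i=\max(w_i,w_i^-)$, the estimator is

$$\hat\beta=\hat D^{-1}\mathbb P_n(R\hat wWY),\qquad\hat D=\mathbb P_n(R\hat wWW^\top). \tag{8}$$

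Neither the error law nor the law of $X$ is estimated.

## 4 Asymptotic properties

Conditions (i)–(iii) of Appendix A.1 and (5) are in force throughout this section. We let $m\to\infty$ with $\log n=O(\log m)$. Constants $C$ depend only on $L$, $\eta$ and the length of $B$. The symbols $O_p$ and $o_p$ are uniform over the laws and pilots under consideration.

The first lemma deals with the zeros of $F$, and explains the shift $l$ in (6).

**Lemma 1** *Let $j\in\{1,2\}$, $0<\tau\le1$ and $\omega\in\mathbb R$. There are complex numbers $c_1,\dots,c_{2K}$ with $|c_l|\le C\tau^{-2}$ such that, for every $K$ times continuously differentiable $H$ with $|H|\le1$,*

$$\Big|F^{(j)}(\omega)H(\omega)-\sum_{l=1}^{2K}c_l\,(FH)(\omega+l\tau)\Big|\le C\tau^{K-2}\big(1+\sup|H^{(K)}|\big).$$

The coefficients do not depend on $H$, so one set of coefficients serves every $z$. This gives the dimension reduction.

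**Lemma 2** *Let $g=qe_j$, with $q$ as in (6) and $j\in\{1,2\}$. If $\delta$ is a scale with $\min(r_2,r_\infty)\le\delta$, then some nonrandom linear combination $\tilde g$ of the features satisfies*

$$E|g-\tilde g|\le C\delta^{1-2\eta/5}.$$

*If $r_\infty\le\delta$ and $\|W\|\le L$, then also $|\tilde g|\le C\delta^{-1/5-2\eta/5}$ and $E(g-\tilde g)^2\le C\delta^{1/2}$.*

The next lemma uses no property of the features except their number.

**Lemma 3** *With probability at least $1-2/(n+1)$, the optimal value $\Lambda$ of (7) is at most $CJ\log(n+1)/(\kappa m)$.*

Our main result covers the case of a constant $\hat\pi$.

**Theorem 1** *Assume (i)–(iii) and (5), with $\kappa\ge1$, $\beta_1\ne0$ and $r_2\le r\le1/2$. Then*

$$\|\hat\beta-\beta\|=O_p\left\{m^{-1/2}+\frac{(r+m^{-5/8})^{1-\eta}}{|\beta_1|}\right\}.$$

*In particular, if $|\beta_1|\ge1/L$, then $\|\hat\beta-\beta\|=O_p(m^{-1/2}+r^{1-\eta})$.*

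The space in which $Z$ lies enters only through $r$. If $p$ is known and $|\beta_1|\ge1/L$, the estimator is root-$m$ consistent uniformly over all measurable selection rules and all covariate laws that satisfy the conditions.

The usual sandwich formula gives valid, possibly conservative, intervals. Put $\hat T=W(Y-W^\top\hat\beta)$ and

$$\hat\Sigma=n^{-1}\hat D^{-1}\,\mathbb P_n(R\hat w^2\hat T\hat T^\top)\,\hat D^{-1}.$$

**Corollary 1** *In Theorem 1, suppose also that $|\beta_1|\ge1/L$, $r^{1-\eta}=o(m^{-1/2})$ and $m/n\to0$. For each unit vector $v$, the Wald interval for $v^\top\beta$ with standard error $(v^\top\hat\Sigma v)^{1/2}$ has length $O_p(m^{-1/2})$, and its asymptotic coverage is at least the nominal level.*

Information about the selection probabilities reduces the accuracy required of $\hat p$.

**Theorem 2** *Assume (i)–(iii) and (5), with $\|W\|\le L$, $|\beta_1|\ge1/L$ and $r_\infty\le r\le1/2$. Then*

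$$\|\hat\beta-\beta\|=O_p(m^{-1/2}+\kappa r^{1-\eta}).$$

*If moreover $\kappa\to0$, $r\to0$ and $\kappa r^{1-\eta}=o(m^{-1/2})$, then $\hat\beta-\beta$ equals (2) up to $o_p(m^{-1/2})$.*

In the last case $\hat\beta$ is equivalent to the AIPW estimator that knows both $\pi$ and $\psi$. This is the efficiency benchmark of Wang and Wang (2001) and Sun and Wang (2019). It is reached here from two pilots that never use $X$.

## 5 Lower bounds

The next result shows that the two rates cannot be improved, apart from $\eta$. It also shows that the two structural assumptions cannot be dropped.

**Theorem 3** *Let $Z$ be uniform on $[0,1]$, $B\equiv1$, $\bar\pi\le1/2$ and $m\ge1$, and let $L$ be sufficiently large. There is an absolute constant $c>0$ with the following properties.*

(a) *For $b\in[0,1]$, $r\ge0$ and $\kappa\in(0,1]$, there are pilots $\hat p$ and $\hat\pi$ such that every estimator $\tilde\beta_1$ satisfies*

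$$\sup\Pr\left[|\tilde\beta_1-\beta_1|\ge c\{m^{-1/2}+\kappa\min(1,r/b)\}\right]\ge1/4.$$

*The supremum is over laws satisfying (i)–(iii), $\|W\|\le L$, $|\beta_1|\ge b$, $\max(r_2,r_\infty)\le r$ and $|\log(\hat\pi/\pi)|\le\kappa$. If $b=0$, the minimum is read as 1, even when $r=0$.*

(b) *Replace the independence in (i) by $E(\varepsilon\mid X,Z)=0$. There is a density $\hat p$ such that every estimator satisfies $\sup\Pr(|\tilde\beta_1-\beta_1|\ge c)\ge1/4$. The supremum is over laws satisfying the modified conditions with $p=\hat p$ and $\beta_1\ge c$.*

For fixed $b>0$, part (a) matches Theorems 1 and 2. For $b=0$, its proof shows that a zero coefficient can be indistinguishable from a nonzero one. A covariate with no effect leaves no trace in the response, so the incomplete cases say nothing about it. Part (b) shows that the conditional mean restriction used by Sun and Wang (2019) is not enough on its own.

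## 6 Illustrative example: Hölder conditional densities

We now count the incomplete cases needed when no external pilot is available. Let $0<s\le1$. Let $\mathcal H$ be the class of laws satisfying (i)–(iii) and $|\beta_1|\ge1/L$ in which $Z$ has an arbitrary distribution on $[0,1]^d$ and

$$\|p(\cdot|z)-p(\cdot|z')\|_{L^2(\mathbb R)}\le L\|z-z'\|^s$$

for $z,z'$ in its support.

**Theorem 4** *Let $n=m^a$ for a fixed $a>1$.*

(a) *If $a>d/(2s)+6/5$, then (8), with $\eta$ small and pilots computed from half of the sample, satisfies $\hat\beta-\beta=O_p(m^{-1/2})$ uniformly over $\mathcal H$.*

(b) *Let $d>4s$ and $a<d/(2s)$, with $B\equiv1$ and $L$ sufficiently large. Then no estimator of the intercept, and hence none of $\beta$, is uniformly root-$m$ consistent over $\mathcal H$. This holds even if the errors are known to be standard normal.*

The expected number of complete cases is the same in both parts. Adding subjects on whom $X$ is never measured changes the attainable rate of convergence.

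## 7 Concluding remarks

With independent errors and a nonzero coefficient, the response acts as a noisy measurement of the missing covariate, and its noise law is the same for every subject. The incomplete cases can therefore supply the multivariate part of the imputation problem. The complete cases are left with a univariate part, which calibration handles without estimating it.

Several questions remain open. We have not removed the loss $\eta$, and Theorem 4 leaves a gap of $6/5$ in the exponent. Theorem 2 matches the AIPW benchmark, but we do not claim the semiparametric efficiency bound of the independent-error model. The selection probabilities may all tend to zero, but they must remain comparable to one another. Formula (3) uses the fact that only one covariate is missing. Finally, the tuning constants were chosen for the proofs, and we have not studied finite-sample performance.

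## Appendix A

### A.1 Regularity conditions

For a constant $L\ge2$ we assume the following.

(i) The error $\varepsilon$ is independent of $(X,Z)$ and has mean zero. Its characteristic function satisfies $|F^{(j)}(\omega)|\le L(1+|\omega|)^{-3}$ for $j=0,1,2$.

(ii) $\|\beta\|\le L$, $E\exp\{(\|W\|+|\varepsilon|)/L\}\le L$, and the smallest eigenvalue of $D$ is at least $1/L$.

(iii) $X$ is MAR, and $\bar\pi/L\le\pi(y,z)\le L\bar\pi$.

The bound in (i) holds for some $L$ if the error density $f$ is such that $x^jf(x)$ has three integrable derivatives for $j\le2$. The function $F$ may have zeros.

By Fourier inversion, (i) implies that $f$ exists and is bounded and Lipschitz. Hence $f\ge f(x)/2$ on an interval of length $f(x)/C$ around $x$, so $f(x)^2\le C\Pr(|\varepsilon-x|\le C)$. With (ii), this gives

$$(1+x^2)f(x)\le Ce^{-|x|/C}. \tag{A.1}$$

By (5), the final weights satisfy

$$e^{-3\kappa}\le\hat w\pi\le e^{3\kappa}. \tag{A.2}$$

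### A.2 Proof of Lemma 1

*Proof* Let $P(x)=\sum_{k<K}F^{(k)}(\omega)(\tau x)^k/k!$, and let $\|P\|$ be the largest modulus of its coefficients. Then $\|P\|\ge\tau^2|F^{(j)}(\omega)|/2$. Since $|F^{(K)}|\le E|\varepsilon|^K$, Taylor's theorem gives

$$|F(\omega+l\tau)-P(l)|\le C_1\tau^K,\qquad1\le l\le2K.$$

A polynomial of degree less than $K$ is determined by its values at any $K$ of the points $1,\dots,2K$. So there is $c=c(K)>0$ such that every set of $K$ of these points contains an $l$ with $|P(l)|\ge c\|P\|$. At most $K-1$ points fail this inequality. We can therefore choose a set $\mathcal L$ of $K$ points at which it holds.

If $c\|P\|\le2C_1\tau^K$, then $|F^{(j)}(\omega)|\le C\tau^{K-2}$, and we take all $c_l=0$. Otherwise $|F(\omega+l\tau)|\ge c\|P\|/2>0$ for $l\in\mathcal L$. Let $\lambda_l$ be the Lagrange weights that recover the value at 0 of a polynomial of degree less than $K$ from its values on $\mathcal L$. They are bounded in terms of $K$, and Taylor's theorem gives

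$$\Big|H(\omega)-\sum_{l\in\mathcal L}\lambda_lH(\omega+l\tau)\Big|\le C\tau^K\sup|H^{(K)}|.$$

Take $c_l=\lambda_lF^{(j)}(\omega)/F(\omega+l\tau)$ for $l\in\mathcal L$, and $c_l=0$ otherwise. Then $|c_l|\le C\tau^{-2}$. Multiplying the last display by $|F^{(j)}(\omega)|\le L$ completes the proof. □

### A.3 Proof of Lemma 2

*Proof* Let $\|\cdot\|_*$ be the $L^2$ norm with respect to Lebesgue measure on $I$ times the law of $Z$. Put $\Delta=|\hat p-p|$ and $\hat p_\delta=\max(\hat p,\delta)$. Either hypothesis gives $\|\Delta\|_*\le A^{1/2}\delta$. Since $A\asymp\delta^{-\eta/10}$, any quantity of order $e^{-A/C}$ is bounded by a constant times any fixed power of $\delta$.

*Step 1: the numerator.* Let

$$N(y,z)=e_j(y,z)p(y|z)=E\{(y-S)^jf(y-S)\mid Z=z\}.$$

By (A.1),

$$|N|\le A^2p+C\delta,\qquad|N(y,z)|\le Ce^{-|y|/C}E(e^{|S|/C}\mid Z=z). \tag{A.3}$$

The first bound follows by splitting according to whether $|y-S|\le A$. Let $N^\circ(y,z)=\sum_{k\in\mathbb Z}N(y+kA,z)$. The second bound, with $C$ large, and (ii) give $\|N^\circ-N\|_*\le C\delta$. By the first equality in (4) and Poisson summation,

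$$N^\circ(y,z)=A^{-1}\sum_{k\in\mathbb Z}\mathrm i^{-j}F^{(j)}(k\tau)H_z(k\tau)e^{-\mathrm ik\tau y}.$$

Let $c_{kl}$ be the coefficients of Lemma 1 at $\omega=k\tau$, and define

$$\hat N(y,z)=\operatorname{Re}\,A^{-1}\sum_{|k|\tau\le\Omega}\sum_{l=1}^{2K}\mathrm i^{-j}c_{kl}\,\hat a_{k+l}(z)e^{-\mathrm ik\tau y}.$$

Then $N^\circ-\hat N$ is the real part of $A^{-1}\sum_kd_k(z)e^{-\mathrm ik\tau y}$, where $d_k$ is the difference of the $k$th coefficients of the two series. For $|k|\tau>\Omega$, condition (i) gives $|d_k|\le L(1+|k|\tau)^{-3}$.

For the other $k$, define $a_k$ as $\hat a_k$ with $p$ in place of $\hat p$. We have

$$|a_k(z)-\varphi_z(k\tau)|\le\Pr(Y\notin I\mid z),\qquad|H_z^{(K)}|\le E(|S|^K\mid z),\qquad\tau^{K-2}\le\delta^2.$$

Lemma 1 therefore gives

$$|d_k|\le C\rho(z)+CA^2\sum_{l=1}^{2K}|\hat a_{k+l}-a_{k+l}|,$$

where $\rho(z)=\delta^2\{1+E(|S|^K\mid z)\}+A^2\Pr(Y\notin I\mid z)$. There are at most $CA\Omega$ such $k$. Parseval's identity gives $A^{-1}\sum_k|\hat a_k-a_k|^2=\int_I\Delta^2\,\mathrm dy$. Hence $\Gamma(z)=\{A^{-1}\sum_k|d_k(z)|^2\}^{1/2}$ satisfies

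$$\Gamma(z)\le C\Big\{\Omega^{-5/2}+\Omega^{1/2}\rho(z)+A^2\Big(\int_I\Delta^2\,\mathrm dy\Big)^{1/2}\Big\}. \tag{A.4}$$

Here $\Omega^{-5/2}=\delta$, and $E\rho(Z)^2\le C\delta^4$ by (ii) and Jensen's inequality. A second use of Parseval's identity yields

$$\|N-\hat N\|_*\le CA^{5/2}\delta. \tag{A.5}$$

*Step 2: the ratio.* Let $\mathcal D=\{y\in I,\ \|B(z)\|\le A\}$ and $\tilde g=q1_{\mathcal D}\hat N/\hat p_\delta$. This is a linear combination of the features (6). We have $p/\hat p_\delta\le1+\Delta/\delta$ and $|\hat p_\delta-p|\le\Delta+\delta$. With (A.3), these give

$$p\Big|e_j-\frac{\hat N}{\hat p_\delta}\Big|\le\frac{|N|}{\hat p_\delta}|\hat p_\delta-p|+\frac p{\hat p_\delta}|N-\hat N|\le C\Big(1+\frac\Delta\delta\Big)\big\{A^2(\Delta+\delta)+|N-\hat N|\big\}.$$

In the norm $\|\cdot\|_*$, the two factors on the right are at most $2A^{1/2}$ and, by (A.5), $CA^{5/2}\delta$. Also $|q|\le A$ on $\mathcal D$. The Cauchy–Schwarz inequality gives

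$$E(|g-\tilde g|1_{\mathcal D})\le CA^4\delta\le C\delta^{1-2\eta/5}.$$

Every moment of $g$ is bounded, by (ii) and Jensen's inequality. Since $\Pr(\mathcal D^c)\le Ce^{-A/C}$, we have $E(|g|1_{\mathcal D^c})\le C\delta$. This proves the first assertion.

*Step 3: uniform bounds.* Suppose that $r_\infty\le\delta$ and $\|W\|\le L$. Then $S$ is bounded, so $|N^\circ-N|\le C\delta$ on $I$ and $\rho(z)\le C\delta^2$. By (A.4), $\Gamma(z)\le CA^{5/2}\delta$. Applying Cauchy–Schwarz to the terms with $|k|\tau\le\Omega$,

$$|N^\circ-\hat N|\le A^{-1}\sum_k|d_k|\le C(\Omega^{1/2}\Gamma+\Omega^{-2})\le CA^{5/2}\delta^{4/5}.$$

Moreover $p\le2\hat p_\delta$, so $|N|/\hat p_\delta\le CA^2$. It follows that $|\tilde g|\le M$, where $M=CA^4\delta^{-1/5}$.

If $|g-\tilde g|>2M$, then $|g|>M$ and $|g-\tilde g|\le2|g|$. Therefore

$$E(g-\tilde g)^2\le2M\,E|g-\tilde g|+4E(g^21\{|g|>M\})\le C\delta^{4(1-\eta)/5}\le C\delta^{1/2}.\qquad\square$$

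### A.4 Proof of Lemma 3

*Proof* Write $x=\lambda^\top\phi$ for $\lambda\in\mathbb R^J$. By linear programming duality,

$$\Lambda=\sup_\lambda\min_{w,t}\mathbb P_n\{1-t+R(w^--w)_++(t-Rw)x\},$$

where the minimum is subject only to $0\le w\le w^+$ and $0\le t\le1$. The minimum of $1-t+tx$ is $\min(1,x)$. The minimum of $(w^--w)_+-wx$ is $-w^+x$ if $x\ge0$, and $w^-\min(1,|x|)$ if $x<0$.

Put $x'=\min(1,x_+)$ and $x''=\min\{1,(-x)_+\}$. Since $w^+\ge e^\kappa/\pi$ and $w^-\le e^{-\kappa}/\pi$,

$$\Lambda\le\sup_\lambda\left[\mathbb P_n\{(1-e^\kappa R/\pi)x'\}+\mathbb P_n\{(e^{-\kappa}R/\pi-1)x''\}\right].$$

Now $x'=\int_0^11\{x>v\}\,\mathrm dv$, and similarly for $x''$. Hence

$$n\Lambda\le\max_G\sum_{i\in G}(1-e^\kappa R_i/\pi_i)+\max_G\sum_{i\in G}(e^{-\kappa}R_i/\pi_i-1), \tag{A.6}$$

where $G$ ranges over the subsets of the sample cut out by affine half-spaces in $\mathbb R^J$. By Sauer's lemma there are at most $(n+1)^{J+1}$ of them.

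Condition on all $(Y_i,Z_i)$ and fix $G$. The variables $\bar\pi R_i/(L\pi_i)$ are independent and lie in $[0,1]$. Their sum $U$ over $G$ has mean $\mu=\bar\pi|G|/L$, and $Ee^{\pm\kappa U}\le\exp\{\mu(e^{\pm\kappa}-1)\}$. We also have $1-e^{-\kappa}\ge\kappa e^{-\kappa}$ and $e^\kappa-1\le\kappa e^\kappa$. Markov's inequality shows that, with probability at least $1-2e^{-v}$,

$$e^{-\kappa}\mu-v/\kappa\le U\le e^\kappa\mu+v/\kappa.$$

Take $v=(J+2)\log(n+1)$ and use a union bound over $G$. Each maximum in (A.6) is then at most $Le^\kappa v/(\kappa\bar\pi)$, with probability at least $1-2/(n+1)$. □

### A.5 Proof of Theorem 1

*Proof* We have $\hat\beta-\beta=\hat D^{-1}\mathbb P_n(R\hat wT)$. By (A.2),

$$\hat D\succeq e^{-3\kappa}\,\mathbb P_n(RWW^\top/\pi).$$

The average on the right is $D+O_p(m^{-1/2})$ by (ii) and (iii), so $\hat D^{-1}=O_p(1)$. Write

$$\mathbb P_n(R\hat wT)=\mathbb P_n\{R\hat w(T-\psi)\}+\mathbb P_n\psi+\mathbb P_n\{(R\hat w-1)\psi\}. \tag{A.7}$$

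Let $\mathcal F$ be generated by all the $(R_i,Y_i,Z_i)$. The weights are $\mathcal F$-measurable. By MAR, the $T_i-\psi_i$ are independent and centered given $\mathcal F$. The first term of (A.7) thus has second moment at most $Cn^{-1}E(\|T\|^2/\pi)\le C/m$. The second term is $O_p(n^{-1/2})$, because $E\psi=0$.

By (3), each entry of $\psi$ is a linear combination of a fixed number of the functions $g$ of Lemma 2, with coefficients at most $C/|\beta_1|$. Fix such a $g$. Let $\delta$ be the smallest scale that is at least $r$, so that $\delta\le2\max(r,\delta_0)$, and let $\tilde g$ be given by Lemma 2. Put

$$u=(R\hat w-1)-(Rw-t)=R(w^--w)_+-(1-t).$$

Then $\mathbb P_n|u|\le\Lambda$, and both $|u|$ and $|Rw-t|$ are at most $1+CR/\pi$. Lemma 3 and the identity $1/(\kappa m)=\kappa\delta_0^{8/5}$ give

$$\Lambda=O_p(\kappa\,\delta_0^{6/5-\eta/10}\log n). \tag{A.8}$$

The constraint in (7) implies

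$$\mathbb P_n\{(R\hat w-1)g\}=\mathbb P_n\{(Rw-t)(g-\tilde g)\}+\mathbb P_n(ug).$$

The first term on the right has expected absolute value at most $CE|g-\tilde g|\le C\delta^{1-\eta}$. For the second,

$$|\mathbb P_n(ug)|\le m^{1/10}\Lambda+\mathbb P_n\big[(1+CR/\pi)|g|\,1\{|g|>m^{1/10}\}\big].$$

Since $1\le\kappa\le L$, we have $\delta_0\asymp m^{-5/8}$. By (A.8) and $\eta<1/5$, it follows that $m^{1/10}\Lambda=o_p(m^{-5/8})$. The last average has expectation $O(1/m)$, because all moments of $g$ are bounded. The third term of (A.7) is therefore $O_p\{(r+m^{-5/8})^{1-\eta}/|\beta_1|\}$.

The final assertion follows from $5(1-\eta)/8>1/2$. □

### A.6 Proof of Corollary 1

*Proof* The last two terms of (A.7) are now $o_p(m^{-1/2})$. Let $\bar D=E(\hat D\mid\mathcal F)$. A conditional variance calculation gives $\hat D-\bar D=O_p(m^{-1/2})$. The vector $\gamma=\bar D^{-1}v$ is $\mathcal F$-measurable, and its norm is bounded above and away from zero with probability tending to one. Thus

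$$m^{1/2}v^\top(\hat\beta-\beta)=m^{1/2}\,\mathbb P_n\{R\hat w\gamma^\top(T-\psi)\}+o_p(1).$$

Given $\mathcal F$, the leading term is a sum of independent centered variables. By (A.2), (ii) and (iii), their absolute third moments sum to $O_p(m^{-1/2})$. By Lyapunov's theorem, its conditional law is within bounded Lipschitz distance $o_p(1)$ of a centered normal law. The variance of that law is at most

$$\sigma^2=\bar\pi\,\mathbb P_n\big[R\hat w^2E\{(\gamma^\top T)^2\mid Y,Z\}\big].$$

The conditional Chebyshev inequality and the consistency of $\hat\beta$ give $mv^\top\hat\Sigma v=\sigma^2+o_p(1)$.

Finally, $E(TT^\top)=\operatorname{var}(\varepsilon)D$, and $\operatorname{var}(\varepsilon)$ is bounded below because $f$ is bounded. By (A.2) and (iii), $\sigma^2$ lies between two positive constants with probability tending to one. Both assertions follow. □

### A.7 Proof of Theorem 2

*Proof* The proof of Theorem 1 up to (A.8) did not use $\kappa\ge1$, and we keep its notation. The constraint in (7) gives $\mathbb P_n\{(R\hat w-1)\tilde g\}=\mathbb P_n(u\tilde g)$. Therefore

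$$\mathbb P_n\{(R\hat w-1)g\}=\mathbb P_n\Big\{\Big(\frac R\pi-1\Big)(g-\tilde g)\Big\}+\mathbb P_n\Big\{\frac R\pi(\hat w\pi-1)(g-\tilde g)\Big\}+\mathbb P_n(u\tilde g).$$

The first term on the right is centered, and by Lemma 2 its variance is at most $C\delta^{1/2}/m$. The second is $O_p(\kappa\delta^{1-2\eta/5})$, because $|\hat w\pi-1|\le C\kappa$. The third is at most $\Lambda\sup|\tilde g|$ in absolute value. By (A.8) and $\delta\ge\delta_0$, this is $O_p(\kappa\delta_0^{1-\eta/2}\log n)$.

By (5), $\kappa^2m\ge m^{2c_0}$, so

$$\kappa\delta_0^{1-\eta/2}\log n=m^{-1/2}(\kappa^2m)^{-1/8+5\eta/16}\log n=o(m^{-1/2}).$$

The third term of (A.7) is thus

$$O_p(m^{-1/2}\delta^{1/4}+\kappa r^{1-\eta})+o_p(m^{-1/2}),$$

which proves the rate.

Under the additional conditions, $\delta\to0$ and this term is $o_p(m^{-1/2})$. Conditioning on $\mathcal F$ shows that $\mathbb P_n\{R(\hat w-1/\pi)(T-\psi)\}=O_p(\kappa m^{-1/2})$. Also $\hat D=D+O_p(\kappa+m^{-1/2})$. Substitution in (A.7) gives (2). □

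### A.8 Proof of Theorem 3

*Proof* We use Le Cam's two-point bound. Suppose that two laws of the sample, or two mixtures of such laws, are within total variation $1/2$, and that the parameter takes values $h$ apart on them. Then every estimator errs by at least $h/2$ with probability at least $1/4$ under some component.

The mixtures are built from hidden signs. Divide the range of $Z$ into $2N$ sets of equal probability, grouped into $N$ pairs called cells. For $\sigma\in\{-1,1\}^N$, let $V=V(Z)$ equal $\sigma_k$ on the first set of cell $k$ and $-\sigma_k$ on the second. For every $\sigma$, the variable $V$ is a fair sign.

Draw $\sigma$ uniformly. If no two $Z_i$ share a cell, the $V(Z_i)$ are independent fair signs given the $Z_i$. With $N=n^2$, this fails with probability at most $1/2$. It therefore suffices to match the law of one observation after averaging over $V$.

(a) Let $\xi$ have the standard logistic density $f_0$, for which $|(\log f_0)'|\le1$. Let $X$ and $X'$ be fair signs, with $\xi,X,X',Z$ independent. Consider the model $Y=bX+b'X'+\xi$, which has slope $b$ and error $b'X'+\xi$. The density of $(X,Y)$ is

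$$Q_{b,b'}(x,y)=\tfrac14\sum_{x'=\pm1}f_0(y-bx-b'x').$$

Let $b'=b+h$ with $0<h\le1$. Then $Q_{b,b'}$ and $Q_{b',b}$ have slopes $h$ apart and the same marginal density of $Y$. We take that density as $\hat p$, and put $\hat\pi=\bar\pi$. The ratio

$$\ell_x(y)=Q_{b',b}(x,y)/Q_{b,b'}(x,y)$$

satisfies $|\log\ell_x|\le2h$. Conditions (i) and (ii) hold for large $L$.

First let $\pi\equiv\bar\pi$ in both models. The squared Hellinger distance for one observation is at most $C\bar\pi h^2$. Taking $h$ to be a small multiple of $m^{-1/2}$ gives the first term of the bound.

For the second term, keep $Q_{b',b}$ with $\pi\equiv\bar\pi$ as one hypothesis. In the other, let $Y=bX+b'X'+\xi$, with $(X',\xi)$ independent of $(X,Z)$. For $0<\zeta\le1/2$, set

$$\Pr(X=x\mid Z)=\frac{1+\zeta Vx}2,\qquad\pi=\bar\pi\left\{\frac{\ell_1(Y)+\ell_{-1}(Y)}2+V\,\frac{\ell_1(Y)-\ell_{-1}(Y)}{2\zeta}\right\}.$$

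After averaging over $V$, the density of $Y$ is $\hat p$. The density of $(R=1,X=x,Y=y)$ is

$$\bar\pi\,Q_{b,b'}(x,y)\left\{\frac{\ell_1+\ell_{-1}}2+x\,\frac{\ell_1-\ell_{-1}}2\right\}=\bar\pi\,Q_{b',b}(x,y).$$

The two laws of one observation therefore agree.

It remains to check the constraints. If $f$ is the density of $b'X'+\xi$, then

$$p(y|z)-\hat p(y)=\zeta V\{f(y-b)-f(y+b)\}/2.$$

Hence $\max(r_2,r_\infty)\le C\zeta b$. Also $|\pi/\bar\pi-1|\le Ch/\zeta$. Take $\zeta$ to be a small multiple of $\min(1,r/b)$ and $h$ a small multiple of $\kappa\zeta$. All constraints then hold, and $\Pr(R=1)=\bar\pi$ for every $\sigma$. Using whichever of the two constructions has the larger $h$ proves (a).

(b) Let $Y$ be standard logistic and independent of $Z$, and let $X\in\{-1,1\}$. Put $\chi(y)=(\cos y-E\cos Y)/8$. This function is even, has mean zero, and is bounded by $1/4$. Under the first hypothesis let

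$$E(X\mid Y,Z)=\tfrac12\tanh Y+V\chi(Y),\qquad\pi=\bar\pi\{1+V\chi(Y)\tanh Y\}.$$

Since $E\chi(Y)=E\{Y\chi(Y)\}=0$, we have $\Pr(X=1\mid Z)=1/2$ and $E(Y\mid X,Z)=\beta_1X$, with $\beta_1=E(Y\tanh Y)/2$. Averaging over $V$ gives

$$E(R\mid Y)=\bar\pi,\qquad E(RX\mid Y)=\bar\pi\{\tfrac12+\chi(Y)^2\}\tanh Y.$$

These two means determine the law of $(R,RX)$ given $Y$. The same law arises from $\pi\equiv\bar\pi$ and $E(X\mid Y,Z)=\{1/2+\chi(Y)^2\}\tanh Y$. The regression is linear there too, because $X$ is binary and $(X,Y)$ is independent of $Z$. Its slope is larger by $E\{\chi(Y)^2Y\tanh Y\}>0$.

In both models the error density and its derivatives decay exponentially, so the remaining conditions hold. □

### A.9 Proof of Theorem 4

*Proof* (a) Use half of the sample for the pilots. Let $\hat\pi$ be its fraction of complete cases, which is within a factor of two of $\bar\pi$ with probability tending to one. Take $\kappa=\log(2L)$.

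Divide $[0,1]^d$ into cubes of side about $h$. Let $\mathcal K$ be the kernel whose Fourier transform is the indicator of $[-\nu,\nu]$. For $z$ in a cube $Q$, let $\hat p(y|z)$ be the average of $\mathcal K(y-Y_i)$ over the $n_Q$ pilot cases in $Q$, or zero if $n_Q=0$.

Given the pilot covariates and $n_Q>0$, the squared bias in $L^2(\mathbb R)$ is $O(h^{2s}+\nu^{-5})$, by the Hölder condition and (i). The integrated variance is $O(\nu/n_Q)$. Both $E(1\{n_Q>0\}/n_Q)$ and $\Pr(n_Q=0)$ are at most $C/\{n\Pr(Z\in Q)\}$. Summing over the cubes,

$$Er_2^2=O\{h^{2s}+\nu^{-5}+\nu/(nh^d)\}.$$

Put $r=n^{-1/(12/5+d/s)}$, $h=r^{1/s}$ and $\nu=r^{-2/5}$. Then $r_2=O_p(r)$. The condition on $a$ makes $r=m^{-1/2-c}$ for some $c>0$. Apply Theorem 1 to the other half of the sample, with $\eta$ small.

(b) Choose $c\in(0,1/4)$ so small that $(1/2-c)d/s>\max(2,a+2c)$, and put $\zeta=m^{-1/2+c}$. Let $N$ be the integer part of a small multiple of $\zeta^{-d/s}$. Let $Z$ be uniform on $2N$ points of $[0,1]^d$ whose mutual distances are at least a constant times $N^{-1/d}$. Use the hidden signs of Appendix A.8, with these points as the $2N$ sets. Consider the model

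$$X\mid Z\sim\mathcal N(\mu+\zeta V,1),\qquad Y=X-\mu+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1).$$

Whatever the value of $\mu$, we have $Y\mid Z\sim\mathcal N(\zeta V,2)$, and the Hölder condition holds. Also

$$X\mid Y,Z\sim\mathcal N\{\mu+(Y+\zeta V)/2,\ 1/2\}.$$

The two hypotheses are

$$\mu=0,\quad\pi=\bar\pi;\qquad\qquad\mu=-\frac\zeta4,\quad\pi=\bar\pi\,\frac{2+V}{2+\tanh(\zeta Y/2)}.$$

Since $E(V\mid Y)=\tanh(\zeta Y/2)$, both have $\Pr(R=1)=\bar\pi$. Both belong to $\mathcal H$ for large $m$. Their intercepts differ by $\zeta/4$, which is of larger order than $m^{-1/2}$. We show that the total variation distance between the two mixtures tends to zero.

Generate $R$ in two steps. First flag each case independently with probability $3\bar\pi$. Then complete a flagged case with probability $\pi/(3\bar\pi)$. Revealing the flags can only increase the distance. The flags and all the $(Y_i,Z_i)$ have the same joint law under the two mixtures, and we condition on them.

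Except with probability $O(m^2/N)=o(1)$, the flagged cases lie in distinct cells. Their values of $(R,RX)$ are then conditionally independent, because the cell signs are.

For a flagged case $i$, the conditional mean of $V_i=V(Z_i)$ is

$$\theta=\tanh\{\zeta(Y_i+U_i)/2\},$$

where $U_i$ is the sum of $V_iV_{i'}Y_{i'}$ over the other cases $i'$ in its cell. The products $V_iV_{i'}$ are known from the covariates. Put $\theta_0=\tanh(\zeta Y_i/2)$. Since $n\le N$ for large $m$, we have $EU_i^2\le Cn/N$. Hence

$$E(\theta-\theta_0)^2\le C\zeta^2n/N,\qquad E\theta^2\le C\zeta^2.$$

The conditional probabilities that $R_i=1$ are $1/3$ and $(2+\theta)/\{3(2+\theta_0)\}$. The two Bernoulli laws have squared Hellinger distance at most $C(\theta-\theta_0)^2$.

Given $R_i=1$, the variable $X_i-Y_i/2$ is a mixture of the laws $\mathcal N(\mu+\zeta V_i/2,1/2)$. The mean of $V_i$ is $\theta$ under the first hypothesis and $(1+2\theta)/(2+\theta)$ under the second. By the choice of $\mu$, the means of the two mixtures differ by at most $C\zeta|\theta|$.

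Each mixture is close to the normal law with the same mean and variance $1/2$. Indeed, its chi-square divergence from that law is $E\exp(2\xi\xi')-1\le C\zeta^4$, where $\xi$ and $\xi'$ are independent copies of the centered mixing variable.

The expected squared Hellinger distance for one flagged case is therefore at most $C(\zeta^2n/N+\zeta^4)$. Summing over the flagged cases gives

$$Cm(\zeta^2n/N+\zeta^4)=C(m^{a+2c}/N+m^{4c-1})\to0.$$

The two-point bound completes the proof. □
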